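\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\W}{\m{W}}
\newcommand{\Wl}{\m{W}_{\mathrm{lazy}}}
\newcommand{\I}{\m{I}}
\newcommand{\PI}{\boldsymbol{\Pi}}
\newcommand{\PHI}{\boldsymbol{\Phi}}
\newcommand{\Sb}{\overline{\m{S}}}
\newcommand{\Sh}{\widehat{\m{S}}}
\newcommand{\ones}{\vec{1}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}

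\title{Hardness of Approximating Spectral Gaps of Markov Chains\\
and Limits of Spectral Primitives for Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds for approximating the spectral gap $1-|\lambda_2|$ of the random walk on a directed graph. All of our results concern $n$-vertex Eulerian graphs with polynomially bounded weights and mixing time. On these graphs, Laplacian systems can be solved and sparsifiers can be built in nearly-linear time.

Assuming the directed $k$-Cycle Hypothesis, we show that for every constant $0<a<1$, approximating the gap within a factor of $n^a$ takes time $n^{2-a-o(1)}$, even with $O(n)$ edges. The range of $a$ is optimal, since a factor of $O(n)$ is achievable in nearly-linear time. For lazy walks we obtain the bound $n^{3/2-a-o(1)}$ for $a<1/2$. The same bounds hold for approximating the $\epsilon$-mixing time within a small constant times $\log_n(1/\epsilon)$, for $\epsilon$ between $2^{-n^a}$ and a sufficiently small inverse polynomial. This ratio is optimal up to a constant.

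We also prove unconditional bounds. If a summary of an Eulerian graph $G$ determines the gap of $G+G'$, for Eulerian $G'$, within a factor of $o(n/\log n)$, then it has $\Omega(n^2)$ bits. For lazy walks, the sparsifiers of [Cohen-Kelner-Peebles-Peng-Rao-Sidford-Vladu, STOC'17] attain a factor of $O(n/\log n)$ with $n^{1.01}$ edges. Finally, we prove analogues of our time bounds for the gap in the multi-pass streaming model.
\end{abstract}

\section{Introduction}

Cohen, Kelner, Peebles, Peng, Rao, Sidford, and Vladu~\cite{CKPPRSV17} set out to make general Markov chains as easy to analyze as reversible ones. They defined spectral sparsifiers for directed graphs and used them to solve directed Laplacian systems in almost-linear time. This gave fast algorithms for stationary distributions, hitting times, escape probabilities, and commute times. Later work made the solver nearly linear~\cite{CKKPPRS18,PS22,JSSTZ25} and gave Eulerian sparsifiers of optimal size~\cite{PSZZ26}.

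One application in~\cite{CKPPRSV17} is much weaker than the others. The speed at which the walk converges is estimated only within a polynomial factor. On undirected graphs, this is among the first things that a Laplacian solver provides. A logarithmic number of solves approximates the spectral gap within a constant~\cite{ST14}. For polynomially bounded weights, the gap in turn determines the $\epsilon$-mixing time of the lazy walk within a constant for all $\epsilon\le 1/n$~\cite{LP17}. Moreover, a degree-preserving spectral sparsifier preserves the gap, and continues to do so after any other graph is added.

In this paper we show that the directed theory cannot be extended in this way. For sparsifiers our bounds are unconditional, and for running times they rest on a standard hypothesis about cycle detection. In both cases we identify the exponent of the best approximation ratio for the gap, in the first case for the lazy walk and in the second for the ordinary walk.

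It is well known that eigenvalues of asymmetric matrices can be sensitive to perturbation. Sensitivity alone says nothing about the time needed when the input is given exactly. To obtain a reduction, we have to deal with three features of Markov chains.
\begin{description}
\item[Lack of memory:] To detect a short cycle, a walk must compare its position with its starting point. Recording the starting point in the state would make the chain quadratically large.
\item[Time invariance:] An eigenvalue aggregates walks of every length. We cannot inspect one convenient time and discard the rest, so every unwanted walk must be cancelled to exponential accuracy.
\item[Positivity:] Cancellation requires signs. A chain that simulates a signed matrix also contains an unsigned copy of it, whose slow convergence may hide the effect we want to measure.
\end{description}
Our reduction stores the starting point as a frequency of oscillation. A non-reversible chain can carry many frequencies through the same vertices at once, which a reversible chain, with its real spectrum, cannot do.

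\subsection{Previous Work}

\subsubsection{Convergence Rates of Directed Walks}
The polynomial-factor estimate of the mixing time goes back to~\cite{CKPPSV16} and runs in nearly-linear time by~\cite{CKKPPRS18}. Ahmadinejad, Peebles, Pyne, Sidford, and Vadhan~\cite{APPSV23}, building on~\cite{AKMPSV20}, sparsify powers of an Eulerian walk in nearly-linear time. This gives access to the singular values of those powers. The upper bounds that we record for comparison are short consequences of their theorem and of~\cite{CKPPRSV17}.

Passing from singular values to eigenvalues loses a factor of about $n$ in the known inequalities~\cite{Jer13,SRW15}. Mehta and Schulman~\cite{MS20} showed that a polynomial loss is real. They constructed doubly stochastic matrices with edge expansion at most $1/\sqrt n$ whose nontrivial eigenvalues all vanish. Such examples rule out particular estimators. Our bounds apply to arbitrary algorithms, and our construction in Section~\ref{sec:embed} produces chains with a similar mismatch.

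\subsubsection{Lower Bounds for Sparsification}
General directed graphs have no cut sparsifiers~\cite{CKPPRSV17}, but the usual counterexample is far from Eulerian. For Eulerian graphs, Yoshida~\cite{Yos26} proved a lower bound of $\Omega(n^{3/2})$ for preserving a nonlinear Laplacian energy. Our bound concerns the eigenvalues of the usual walk matrix.

\subsubsection{Fine-Grained Hardness}
Musco et al.~\cite{MNSUW18} reduced triangle detection to estimating spectral sums with inverse polynomial relative error. Kyng and Zhang~\cite{KZ17} showed that modest generalizations of Laplacian systems are as hard as general linear systems. Bhatnagar, Bogdanov, and Mossel~\cite{BBM11} proved hardness of estimating mixing times for exponentially large chains described by circuits. We know of no earlier superlinear lower bound, conditional or not, for approximating the gap of an explicitly given sparse chain within a constant factor.

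The reduction closest to ours is that of Potechin and Shallit~\cite{PSh20}, from triangle detection to acceptance by a unary automaton. It uses elapsed time to remember a vertex and then asks about walks of one length. We borrow the idea that time can serve as memory. The device we use to separate frequencies is a version of the polyphase filter bank from signal processing~\cite{BD74}.

We use the following assumption (see~\cite{AHRVW19,LVW18}).
\begin{quote}
\textbf{$k$-Cycle Hypothesis.} For every $\delta>0$ there is a $k$ such that no randomized algorithm decides in time $O(m^{2-\delta})$ whether a directed graph with $m$ edges has a cycle of length $k$.
\end{quote}
The related Hyperclique Hypothesis was recently refuted~\cite{Fis26,ALPPW26}. We do not use it, and we know of no refutation of the hypothesis above. We also state what our reduction gives from a much weaker assumption.

\subsection{Our Results}

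Let $\W$ be the random walk matrix of a weighted directed graph, which may have loops, and let $\Wl=(\I+\W)/2$. The \emph{spectral gap} $\gamma(\W)$ is the minimum of $1-|\lambda|$ over the eigenvalues $\lambda\ne1$ of $\W$. We write $\tmix(\W,\epsilon)$ for the total variation mixing time. We call a graph \emph{tame} if it is strongly connected and Eulerian, its weights are integers bounded by $n^{O(1)}$, and $\tmix(\W,1/4)\le n^{O(1)}$. A \emph{$\rho$-approximation} of $x$ is a number in $[x,\rho x]$.

\begin{theorem}[Time]\label{thm:time}
Assume the $k$-Cycle Hypothesis, and fix $a\in(0,1)$ and $\delta>0$. There is a constant $c>0$ such that no randomized algorithm running in time $O(n^{2-a-\delta})$ computes either of the following on all tame graphs with $n$ vertices and $O(n)$ edges:
\begin{enumerate}
\item an $n^a$-approximation of $\gamma(\W)$;
\item a $c\log_n(1/\epsilon)$-approximation of $\tmix(\W,\epsilon)$, where $\epsilon=\epsilon(n)$ is any function computable in time $\Ot(n)$ with $2^{-n^a}\le\epsilon\le n^{-1/c}$.
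\end{enumerate}
If $a<1/2$, the same holds for $\Wl$ with the time bound $O(n^{3/2-a-\delta})$.
\end{theorem}

Without any hypothesis, the proof turns an almost-linear-time $n^a$-approximation of $\gamma(\W)$ into an $m^{1+a+o(1)}$-time algorithm for $k$-cycle detection, for every fixed $k$. So some polynomial ratio is out of reach as long as triangle detection needs time $m^{1+\Omega(1)}$.

The second item shows that the difficulty goes beyond the sensitivity of eigenvalues. Under the hypothesis, for all constants $\rho$ and $\delta$ there is a $C$ such that $\tmix(\W,n^{-C})$ cannot be $\rho$-approximated in time $O(n^{2-\delta})$. On tame graphs, this quantity changes by at most a constant factor under sufficiently small inverse polynomial perturbations of $\W$.

Our next two results are unconditional. We write $G+G'$ for the graph obtained by adding edge weights.

\begin{theorem}[Sparsifiers]\label{thm:sketch}
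There is a constant $c>0$ such that the following holds for even $n$. Suppose a randomized procedure maps each $n$-vertex Eulerian graph $G$ with polynomially bounded integer weights to a string of $\ell$ bits. Suppose that for each Eulerian $G'$ with $G+G'$ tame, the string and $G'$ yield a $(cn/\log n)$-approximation of the gap of the walk on $G+G'$ with probability at least $2/3$. Then $\ell=\Omega(n^2)$. The same holds for the lazy walk.
\end{theorem}

\begin{theorem}[Streaming]\label{thm:stream}
Fix $a\in(0,1)$. Suppose a randomized algorithm makes $q$ passes over the edges of a tame graph, given in arbitrary order, uses $\ell$ bits of memory, and computes an $n^a$-approximation of $\gamma(\W)$. Then $q\ell=\widetilde\Omega(n^{2-a})$ for even $n$. For $\gamma(\Wl)$ and $a<1/2$, the bound is $q\ell=\widetilde\Omega(n^{3/2-a})$.
\end{theorem}

Existing sparsifiers show that these ratios are the right ones.

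\begin{prop}[Upper Bounds]\label{prop:upper}
Fix $\delta\in(0,1)$. The following hold with high probability, the first two for both $\W$ and $\Wl$.
\begin{enumerate}
\item The gap of a tame graph with $m$ edges can be $O(n)$-approximated in time $\Ot(m)$.
\item For $\epsilon\le1/n$, its $\epsilon$-mixing time can be $O(\delta^{-1}\log_n(1/\epsilon))$-approximated in time $\Ot(m+n^{1+\delta})$.
\item A sparsifier of an Eulerian graph $G$ from~\cite{CKPPRSV17}, with $\Ot(n^{1+\delta})$ edges, determines an $O(\delta^{-1}n/\log n)$-approximation of the gap of the lazy walk on $G+G'$, for all Eulerian $G'$ with $G+G'$ tame.
\end{enumerate}
\end{prop}

Three limitations should be noted. For the gap of the lazy walk, our time bound covers ratios below $n^{1/2}$, and ratios between $n^{1/2}$ and $n$ remain open. We match approximation ratios, and do not claim that the exponents in the running times are optimal. Finally, we prove no hardness for mixing times with constant $\epsilon$.

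\subsection{Paper Overview}
\begin{itemize}
\item Section~\ref{sec:prelim} -- notation, basic facts, and an outline of the proofs.
\item Section~\ref{sec:embed} -- how to embed a signed network in an Eulerian graph, and the bound for sparsifiers.
\item Section~\ref{sec:reduction} -- the reduction from cycle detection, and the time and streaming bounds.
\item Appendix~\ref{app:upper} -- the upper bounds.
\item Appendix~\ref{app:facts} -- two linear algebra facts used for the upper bounds.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

\textbf{Matrices and vectors:} Matrices are bold. We write $\ones$ for the all-ones vector, $\vec e_v$ for a standard basis vector, and $\nnz(\m A)$ for the number of nonzero entries of $\m A$. Absolute values of matrices and inequalities between them are entrywise.

\medskip\noindent
\textbf{Norms:} $\norm{\m A}_\infty$ is the largest absolute row sum. For a positive distribution $\vec\pi$, we let $\norm{\m A}_\pi$ be the operator norm on $\ell_2(\vec\pi)$. For positive semidefinite $\m U$, we let $\norm{\vec x}_{\m U}^2=\vec x^\top\m U\vec x$.

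\medskip\noindent
\textbf{Running times:} We use the word RAM with words of logarithmic length. Randomized algorithms succeed with probability at least $2/3$. The notation $\Ot$ and $\widetilde\Omega$ hides powers of $\log n$, and $\log$ has base $2$.

\subsection{Random Walks}

\textbf{Walks and Laplacians:} A graph with weighted adjacency matrix $\m A$ and out-degree matrix $\m D$ has walk matrix $\W=\m D^{-1}\m A$ and Laplacian $\mathcal L=\m D-\m A^\top$. It is \emph{Eulerian} if every vertex has equal weighted in- and out-degree. In a strongly connected Eulerian graph, the stationary distribution $\vec\pi$ is proportional to the degrees.

For $|\lambda|\le1$ we have $(1-\re\lambda)/4\le1-|(1+\lambda)/2|\le(1-\re\lambda)/2$. Thus $\gamma(\Wl)$ is, within a constant, the smallest real part of a nonzero eigenvalue of the normalized Laplacian.

\medskip\noindent
\textbf{Mixing:} Let $\PI=\ones\vec\pi^\top$. Then $\tmix(\W,\epsilon)$ is the least $t$ with $\norm{\W^t-\PI}_\infty\le2\epsilon$. In both the $\infty$-norm and the $\pi$-norm, $\norm{\W^t-\PI}$ is non-increasing and submultiplicative in $t$, and
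\begin{equation}\label{eq:eig}
\norm{\W^t-\PI}\ge(1-\gamma(\W))^t .
\end{equation}
Expanding $\Wl^t$ by the binomial theorem shows that
\begin{equation}\label{eq:lazy}
\norm{\W^t-\PI}_\infty\le C\theta^t\ \text{ for all }t\ge0
\quad\Longrightarrow\quad
\norm{\Wl^t-\PI}_\infty\le C\Big(\frac{1+\theta}2\Big)^t\ \text{ for all }t\ge0 .
\end{equation}

\subsection{Overview of Approach}

\subsubsection{Closing a Loop}
We first design a network with signed edge weights, a source, and a target. We then feed its output back to its input through an edge of polynomially small weight. Suppose an oscillation survives the trip with polynomially small amplitude, and the trip takes time $\Delta$. Then the loop has an eigenvalue within $O(\log n/\Delta)$ of the unit circle. If every oscillation is damped by $2^{-\Omega(B)}$, the eigenvalues created by the loop stay at distance about $B/\Delta$.

To simulate signs, we use two copies of every vertex. To keep the unsigned chain from converging slowly, we let every vertex restart at a common hub with the same probability. Such a restart does not create slow eigenvalues. We pass the feedback through the hub by letting one restart edge remember its sign.

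\subsubsection{Separating Frequencies}
Cycle detection amounts to asking whether a product $\m M$ of sparse nonnegative matrices has a nonzero diagonal entry. We test $K$ diagonal entries with a single copy of the product. We feed row $i$ through a filter that passes only frequency $i$, and read column $j$ through a filter that passes only frequency $j$. An off-diagonal entry lies between two mismatched filters, and its contribution is damped by $2^{-\Omega(B)}$. A diagonal entry lets a signal through.

Separate filters would need at least $K^2$ edges, so we share them. A leaky directed cycle of length $L$ resonates at all $L$th roots of unity at once. Placing $B$ such cycles in series sharpens the resonances, and a fast Fourier transform sends each frequency to its own row. With $L=\Theta(K)$ this takes $\Ot(KB)$ edges, and the trip takes time $\Theta(KB)$. The gaps in the two cases are about $1/K$ and $\log n/(KB)$. Taking $KB\approx n$, we can test all diagonal entries with about $B$ instances.

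\subsubsection{Lazy Walks}
Laziness damps an oscillation of angular frequency $\varphi$ at a rate of about $\varphi^2$. We compensate by taking $L\approx K^2B$ and using only the lowest $K$ frequencies. The filters then have about $K^2B^2$ edges, which accounts for the square root in our bounds for lazy walks.

\section{Embedding Signed Networks in Eulerian Graphs}\label{sec:embed}

In this section we show how to turn a signed network into an Eulerian graph whose convergence is controlled by one scalar function. Section~\ref{sec:loop} gives the construction, and Section~\ref{sec:sketch} uses it to prove Theorem~\ref{thm:sketch}.

\begin{definition}[Signed Network]
A \emph{signed network} on a set $V$, with denominator $Q$, consists of:
\begin{enumerate}
\item matrices $\m S,\Sb\in(\frac1Q\mathbb Z)^{V\times V}$ with $|\m S|\le\Sb$ and $\Sb\ones\le\ones$;
\item a vector $\vec\mu$ of positive integers with $\vec\mu^\top\Sb\le\vec\mu^\top$;
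\item a source $s\in V$, and a target $o\in V$ whose row in $\Sb$ is zero.
\end{enumerate}
Its \emph{mass} is $\nu=\sum_v\mu_v$, and its \emph{transfer function} is $T(\lambda)=\vec e_s^{\,\top}(\lambda\I-\m S)^{-1}\vec e_o$.
\end{definition}

\subsection{Closing the Loop}\label{sec:loop}

The construction combines two standard facts: the spectrum of a $2$-lift splits into a signed and an unsigned part~\cite{BL06}, and a uniform restart only rescales the nontrivial eigenvalues of a chain~\cite{HK03}.

Fix a network with $|V|\ge1$, and let $n=2|V|+4$ and $\beta=1/n$. Add a hub $h$ and a reservoir $r$ to $V$. Define a vector $\vec x$ of positive integers by
\[
x_v=\mu_v\ \ (v\in V),\qquad x_h=2\nu,\qquad x_r=2\nu/\beta-3\nu .
\]
Define a stochastic matrix $\m P$ as follows. Every state moves to $h$ with probability $\beta$. For $u,v\in V$, let
\[
\m P_{uv}=(1-\beta)\Sb_{uv},\qquad
\m P_{hv}=\frac{\mu_v-(1-\beta)(\vec\mu^\top\Sb)_v}{2\nu},\qquad \m P_{rv}=0 .
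\]
The remaining probability in each row goes to $r$. We have $\beta/(2\nu)\le\m P_{hv}\le\mu_v/(2\nu)$, so all entries are nonnegative and $\m P_{hr}\ge1/4$.

Let $\Sh$ be the matrix on $V\cup\{h,r\}$ that equals $\m S$ on $V\times V$, has $\Sh_{oh}=\beta$ and $\Sh_{hs}=\beta/(2\nu)$, and is zero elsewhere. Put $\m N=(1-\beta)\Sh$. Then $|\m N|\le\m P$, so
\begin{equation}\label{eq:lift}
\W=\frac12\begin{pmatrix}\m P+\m N&\m P-\m N\\ \m P-\m N&\m P+\m N\end{pmatrix}
\end{equation}
is stochastic. The \emph{closure} of the network is the $n$-vertex graph with adjacency matrix $2Qn^2\diag(\vec x,\vec x)\W$. Its walk matrix is $\W$. Once $\Sb$ and $\vec\mu$ are fixed, an entry $\m S_{uv}$ affects only the four edges from copies of $u$ to copies of $v$.

\begin{lemma}[Closure of a Network]\label{lem:loop}
The closure is strongly connected and Eulerian. It has $O(n+\nnz(\Sb))$ edges, integer weights at most $4Q\nu n^3$, and $\tmix(\W,1/4)=O(n)$. With $\kappa=\beta^2/(2\nu)$, the following hold.
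\begin{enumerate}
\item If $\lambda$ is not an eigenvalue of $\m S$ and $\lambda=\kappa T(\lambda)$, then $(1-\beta)\lambda$ is an eigenvalue of $\W$ different from $1$.
\item Let $\theta\in[1/2,1)$ and $R=\sum_{t\ge0}\theta^{-t-1}\|\Sb^t\|_\infty$. If $R<\infty$ and $|T(\lambda)|\le1$ whenever $|\lambda|\ge\theta$, then $\norm{\W^t-\PI}_\infty\le13R^2\theta^t$ for all $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The equation $\vec x^\top\m P=\vec x^\top$ holds on $V$ by the choice of $\m P_{hv}$. It holds at $h$ because the entries of $\vec x$ sum to $2\nu/\beta$. It then holds at $r$ because $\m P$ is stochastic. Hence the closure is Eulerian. The entries of $\diag(\vec x)\m P$ and $\diag(\vec x)\m N$ are multiples of $1/(Qn^2)$, and the entries of $\vec x$ are at most $2\nu n$. This gives the claim about weights. Every vertex has an edge to a copy of $h$ and an edge from a copy of $h$. The two copies of $h$ are joined in both directions, so the graph is strongly connected.

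The matrix $\W^t$ has the form~\eqref{eq:lift} with $\m P^t$ and $\m N^t$ in place of $\m P$ and $\m N$. Writing $\PI_0$ for the stationary projection of $\m P$, we get
\begin{equation}\label{eq:split}
\norm{\W^t-\PI}_\infty\le\norm{\m P^t-\PI_0}_\infty+\norm{\m N^t}_\infty .
\end{equation}
Write $\m P=(1-\beta)\m P_0+\beta\ones\vec e_h^{\,\top}$, where $\m P_0$ is stochastic. All rows of $\m P^t-(1-\beta)^t\m P_0^t$ are equal, and $(\I-\PI_0)\ones=0$. Therefore
\begin{equation}\label{eq:restart}
\m P^t-\PI_0=(\I-\PI_0)\m P^t=(1-\beta)^t(\I-\PI_0)\big(\m P_0^t-\ones\vec e_r^{\,\top}\big).
\end{equation}
Since $\|\Sh\|_\infty\le1$, the right side of~\eqref{eq:split} is at most $5(1-\beta)^t$. This proves the bound on the mixing time.

\emph{Part 1.} The row and column of $\Sh$ indexed by $r$ are zero, so we may omit them when considering nonzero eigenvalues and norms of powers. The Schur complement of $\lambda\I-\Sh$ onto $h$ is $\lambda-\kappa T(\lambda)$. If it vanishes, then $\m N\vec y=(1-\beta)\lambda\vec y$ for some $\vec y\neq0$, and $(\vec y,-\vec y)$ is an eigenvector of $\W$. The eigenvalue has modulus at most $\norm{\m N}_\infty<1$.

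\emph{Part 2.} The chain $\m P_0$ never enters $h$, moves inside $V$ according to $\Sb$, and is absorbed at $r$. So for $t\ge1$, \eqref{eq:restart} gives
\[
\norm{\m P^t-\PI_0}_\infty\le4\|\Sb^{t-1}\|_\infty\le4R\theta^t .
\]
The outer bound also holds for $t=0$, since $R\ge1$.

For $|\lambda|\ge\theta$, the Neumann series shows that $\m Y=(\lambda\I-\m S)^{-1}$ exists and $\norm{\m Y}_\infty\le R$. Also $|\lambda-\kappa T(\lambda)|\ge1/4$. Hence
\[
(\lambda\I-\Sh)^{-1}=\begin{pmatrix}\m Y&0\\0&0\end{pmatrix}
+\frac1{\lambda-\kappa T(\lambda)}\begin{pmatrix}\beta\m Y\vec e_o\\1\end{pmatrix}
\begin{pmatrix}\frac{\beta}{2\nu}\vec e_s^{\,\top}\m Y&1\end{pmatrix}
\]
exists and has norm at most $R+4\cdot R\cdot2R\le9R^2$. Cauchy's formula on the circle $|\lambda|=\theta$ gives $\norm{\m N^t}_\infty\le\|\Sh^t\|_\infty\le9R^2\theta^t$. Substituting both bounds in~\eqref{eq:split} finishes the proof.
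\end{proof}

\subsection{A Lower Bound for Sparsifiers}\label{sec:sketch}

We use the one-way communication bound for indexing~\cite{KNR99}. It states that a randomized message from which any one requested bit of an $N$-bit string can be recovered with probability $2/3$ has $\Omega(N)$ bits.

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
Let $|V|=n/2-2$ and $q=\lfloor|V|/3\rfloor$. Given $\m X\in\{0,1\}^{q\times q}$ and a position $(i^*,j^*)$, we build a network with vertices $a_i,b_i,y_i$ for $1\le i\le q$. Any remaining vertices are isolated. For all $i,j$, set
\[
\Sb_{a_ib_j}=\frac1{2q},\qquad \m S_{a_ib_j}=\frac{\m X_{ij}}{2q}.
\]
In both matrices, add an edge $b_{j^*}\to y_1$ of weight $1/2$ and a path $y_1\to\dots\to y_q$ with unit weights. Take $s=a_{i^*}$, $o=y_q$, $\vec\mu=\ones$, and $Q=2q$. The closure is tame, and
\[
T(\lambda)=\frac{\m X_{i^*j^*}}{4q}\,\lambda^{-q-2}.
\]

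If $\m X_{i^*j^*}=0$, Part 2 of Lemma~\ref{lem:loop} applies with $\theta=1/2$, because $\Sb$ is nilpotent. By~\eqref{eq:eig} and~\eqref{eq:lazy}, both $\gamma(\W)$ and $\gamma(\Wl)$ are at least $1/4$. If $\m X_{i^*j^*}=1$, Part 1 gives the positive real eigenvalue $(1-\beta)(\kappa/4q)^{1/(q+3)}$. Both gaps are then $O(\log n/n)$. So for small $c$, a $(cn/\log n)$-approximation reveals the bit.

It remains to write the closure as $G+G'$, where both graphs are Eulerian, $G$ depends only on $\m X$, and $G'$ depends only on $(i^*,j^*)$. Let $f=\diag(\vec x)\m P$ and $g=\diag(\vec x)\m N$. The edges above a pair $(u,v)$ have weights $Qn^2(f_{uv}\pm g_{uv})$. The same formula defines an Eulerian graph from any circulation $f$ and any $g$ with $|g|\le f$.

Let $f'$ be the circulation that sends $(1-\beta)/(2q)$ units around each cycle $h\to a_i\to b_j\to r\to h$. Let $g'$ equal $g$ on the pairs $(a_i,b_j)$ and be zero elsewhere. On these pairs $f'=f$. On the other edges used by $f'$,
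\[
f'_{b_jr}=\tfrac{1-\beta}2\le f_{b_jr},\qquad
f'_{rh}\le q\le\nu(2-3\beta)=f_{rh},\qquad
f_{ha_i}-f'_{ha_i}\ge\tfrac12\ge|g_{ha_i}| .
\]
Thus $|g'|\le f'$ and $|g-g'|\le f-f'$. Let $G$ be defined by $(f',g')$ and $G'$ by $(f-f',g-g')$. These graphs have integer weights and the required dependence on the inputs. The summary of $G$ is therefore a message for indexing on $q^2$ bits.
\end{proof}

\section{Reducing Cycle Detection to the Spectral Gap}\label{sec:reduction}

In this section we prove our main technical result.

\begin{theorem}\label{thm:main}
There is an absolute integer constant $C_0$ such that the following holds. Let $n$ be even, let $k\ge2$, $K$, and $B$ be positive integers, and let $L$ be a power of two, with
\begin{equation}\label{eq:params}
L\ge\max\{32,4K\},\qquad B\ge C_0k\log n,\qquad C_0LB\log n\le n .
\end{equation}
Let $\m A_1,\dots,\m A_k$ be $0/1$ matrices with at most $n/C_0$ rows in total, whose product $\m M$ is $K\times K$. Suppose they are given by a list of $m$ positions with one bit for each, all other entries being zero. In time $\Ot(m+n)$ we can construct a tame graph with $n$ vertices and $O(m+n)$ edges such that:
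\begin{enumerate}
\item if the diagonal of $\m M$ is zero, then $\norm{\W^t-\PI}_\infty\le2^{7B}\big(1-\frac1{16L}\big)^t$ for all $t\ge0$;
\item if $\m M_{jj}\ne0$ for some $j\in\{1,\dots,K\}$, then $\W$ has an eigenvalue other than $1$ within distance $O\big(\frac{k\log n}{LB}\big)$ of $e^{2\pi\mathrm ij/L}$.
\end{enumerate}
For a fixed list of positions, each edge weight depends on at most one of the bits.
\end{theorem}

Section~\ref{sec:circuit} builds a circuit with small weights that applies $\m M$ in the Fourier basis. Section~\ref{sec:filter} places it between two filters, and Section~\ref{sec:analysis} locates the eigenvalues. Section~\ref{sec:conseq} derives Theorems~\ref{thm:time} and~\ref{thm:stream}. Until that last subsection, constants hidden by $O(\cdot)$ do not depend on $C_0$ or $k$.

\subsection{A Fourier Circuit with Small Weights}\label{sec:circuit}

Let $\omega=e^{2\pi\mathrm i/L}$, and let $\m F_{uv}=\omega^{uv}$ for $u,v\in\mathbb Z_L$. Pad $\m A_1$ with zero rows and $\m A_k$ with zero columns, so that $\m M$ is indexed by $\mathbb Z_L$ and supported on $\{1,\dots,K\}^2$. Define
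\[
\alpha=L^{-4}n^{-k},\qquad \m H=\alpha\re(\m F\m M\m F^*).
\]
Complex conjugation negates frequencies, so
\begin{equation}\label{eq:c}
\m H=\m F\,(c_{ij})\,\m F^*,\qquad\text{where }c_{ij}=\tfrac\alpha2(\m M_{ij}+\m M_{-i,-j}).
\end{equation}
The $c_{ij}$ are nonnegative, and their sum is at most $\alpha Kn^k\le1$. If the diagonal of $\m M$ is zero, then every $c_{jj}$ is zero. If $\m M_{jj}\neq0$, then $c_{jj}\ge\alpha/2$.

We need $\m H$ to $\Theta(B)$ bits of accuracy, while our weights may have only $O(\log n)$ bits. We therefore spread the digits of each number along a path.

\begin{lemma}[Layered Circuit]\label{lem:circuit}
In time $\Ot(m+n)$ we can construct matrices $\m C_1,\dots,\m C_\tau$, where $\tau=(10B+4)\log L+k$, such that
\[
\norm{\m C_1\cdots\m C_\tau-\m H}_\infty\le16^{-B}.
\]
Among them are the $k$ block diagonal matrices $\frac1n\diag(\m A_i,\m A_i)$. The others do not depend on the input bits, have entries in $\{0,\frac14,\pm\frac12,1\}$ and $\infty$-norm at most $1$, and have $O(LB\log L)$ rows and nonzero entries in total.
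\end{lemma}

\begin{proof}
The fast Fourier transform writes each of $\m F$ and $\m F^*$ as a product of $\log L$ matrices with two nonzero entries per row, all of them $L$th roots of unity. Apply the multiplicative map
\[
\m X\mapsto\begin{pmatrix}\re\m X&\im\m X\\-\im\m X&\re\m X\end{pmatrix}
\]
to every factor of $\m F\m A_1\cdots\m A_k\m F^*$. Keep only the top half of the rows of the first factor and the left half of the columns of the last. Divide each Fourier factor by $4$ and each other factor by $n$. Every factor now has $\infty$-norm at most $1$, and their product is $\m H$.

A Fourier factor has at most four nonzero entries per row. Consider one of them, in position $(u,v)$, with value $\chi/4$ where $|\chi|\le1$. Let $b=5B$, and choose digits $d_1,\dots,d_b\in\{0,\pm1\}$ with $|\chi-\sum_ld_l2^{-l}|\le2^{1-b}$. Replace the entry by new vertices $y_0,\dots,y_b,z_0,\dots,z_b$ and the weighted edges
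\[
u\xrightarrow{1/4}y_0,\qquad
y_{l-1}\xrightarrow{1/2}y_l,\qquad
y_{l-1}\xrightarrow{d_l/2}z_l,\qquad
z_{l-1}\xrightarrow{1}z_l,\qquad
z_b\xrightarrow{1}v\qquad(1\le l\le b).
\]
All paths from $u$ to $v$ have length $b+2$, and their total weight is $\frac14\sum_ld_l2^{-l}$. Doing this for every entry replaces the factor by $b+2$ matrices of $\infty$-norm at most $1$, whose product is within $2^{1-b}$ of the factor.

Summing over the $2\log L$ Fourier factors bounds the total error by $4\log L\cdot2^{-5B}\le16^{-B}$. Each root of unity can be computed to $O(b)$ bits in time $\Ot(b)$~\cite{Bre76}, so the digits take time $\Ot(LB)=\Ot(n)$.
\end{proof}

\subsection{The Filter Network}\label{sec:filter}

Set
\[
p=\frac1{8L},\qquad\theta=1-\frac p2 .
\]
Let $\m Z$ be the cyclic shift on $\mathbb Z_L$, with $\m Z_{u,u+1}=1$. A \emph{ring} is a copy of $\mathbb Z_L$ with internal weights $(1-p)\m Z$. The network consists of $B$ rings, the circuit, and $B$ more rings, as specified in Figure~\ref{fig:build}.

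\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
$\textsc{BuildInstance}(\m A_1,\dots,\m A_k,\,n,L,B)$

\smallskip
\textbf{Input:} matrices and parameters as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item Compute $\m C_1,\dots,\m C_\tau$ as in Lemma~\ref{lem:circuit}.
\item Create a sequence of blocks of vertices: $B$ rings, then $\tau$ layers indexed by the rows of $\m C_1,\dots,\m C_\tau$, then $B$ rings, and then the target $o$. The source is vertex $0$ of the first ring.
\item Let $\m S$ have diagonal block $(1-p)\m Z$ on each ring, and join each block to the next by:
\begin{enumerate}
\item $p\I$, if it is a ring other than the last;
\item $\m C_i$, if it is the $i$th layer;
\item the column $p\vec e_0$, if it is the last ring.
\end{enumerate}
\item Let $\Sb$ be the value of $|\m S|$ when all listed bits are set to $1$.
\item Add isolated vertices until $|V|=n/2-2$, and choose $\vec\mu$ as in Lemma~\ref{lem:valid}.
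\item Return the closure of the network.
\end{enumerate}
\end{minipage}}
\caption{Construction of the hard instances.}\label{fig:build}
\end{figure}

The blocks contain at most $2n/C_0+O(LB\log L)$ vertices, so Step 5 is possible when $C_0$ is large. Since $\tau+2\le12B\log L$ and $L\ge32$, we have
\begin{equation}\label{eq:tau}
p(\tau+2)\le B/4,\qquad\text{and hence}\qquad\theta^{-\tau-1}\le e^{B/4}.
\end{equation}

\begin{lemma}[Network Properties]\label{lem:valid}
In time $\Ot(m+n)$ we can compute a vector $\vec\mu$, depending only on $\Sb$, that makes this a signed network with $Q\le n^2$ and $\nu\le n^3$. Moreover, $R=\sum_{t\ge0}\theta^{-t-1}\|\Sb^t\|_\infty\le8^B$.
\end{lemma}

\begin{proof}
The rows of $\Sb$ sum to at most $1$, and we may take $Q=8Ln$. Put $\mu_v=1$ on the first $B$ rings and on the isolated vertices. On the layers, in order, put $\mu_v=1+\lfloor\sum_u\mu_u\Sb_{uv}\rfloor$. The total on a layer exceeds the total on the previous block by at most the size of the layer, so it is at most $n$. Put $\mu_v=n/p\le n^2$ on the last $B$ rings and on $o$. Each of these vertices receives at most $(1-p)n/p+n=n/p$. Thus $\vec\mu^\top\Sb\le\vec\mu^\top$.

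View $\Sb$ as a random walk that may be killed. It spends a geometric number of steps, with parameter $p$, in each ring that it enters, and one step in any other block. The number of steps for which it is alive is therefore stochastically dominated by $Y=\tau+1+Y_1+\dots+Y_{2B}$, where the $Y_i$ are independent and geometric. So $\|\Sb^t\|_\infty\le\Pr[Y\ge t+1]$. Since $\mathbb E\,\theta^{-Y_i}=p/(\theta-1+p)=2$,
\[
R\le\mathbb E\sum_{l=1}^Y\theta^{-l}\le\frac{\mathbb E\,\theta^{-Y}}{1-\theta}
=16L\,\theta^{-\tau-1}4^B\le16L\,e^{B/4}4^B\le8^B .\qedhere
\]
\end{proof}

Next we compute the transfer function. The response of one ring to frequency $j$ is
\[
\phi_j(\lambda)=\frac p{\lambda-(1-p)\omega^j}.
\]

\begin{lemma}[Transfer Function]\label{lem:transfer}
Let $|\lambda|\ge\theta$. Then
\[
\Big|\lambda^{\tau+1}T(\lambda)-\sum_{i,j}c_{ij}\,\phi_i(\lambda)^B\phi_j(\lambda)^B\Big|\le4^{-B}.
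\]
Furthermore, $|\phi_j(\lambda)|\le2$ for all $j$, and $|\phi_j(\lambda)|\le1/8$ for all but at most one $j$.
\end{lemma}

\begin{proof}
Let $\PHI=p(\lambda\I-(1-p)\m Z)^{-1}$. Then $\norm{\PHI}_\infty\le p/(\theta-1+p)=2$, and the same bound holds for each $|\phi_j|$. Since $\m S$ is block bidiagonal,
\[
T(\lambda)=\lambda^{-\tau-1}\,\vec e_0^{\,\top}\PHI^B\,\m C_1\cdots\m C_\tau\,\PHI^B\vec e_0 .
\]
Replacing the product of the $\m C_i$ by $\m H$ changes $\lambda^{\tau+1}T(\lambda)$ by at most $2^B\cdot16^{-B}\cdot2^B=4^{-B}$.

From $\m Z\m F=\m F\diag(\omega^j)$ and $\m F^*=L\m F^{-1}$ we get $\PHI\m F=\m F\diag(\phi_j)$ and $\m F^*\PHI=\diag(\phi_j)\m F^*$. Also $\vec e_0^{\,\top}\m F=\ones^\top$ and $\m F^*\vec e_0=\ones$. By~\eqref{eq:c}, it follows that $\vec e_0^{\,\top}\PHI^B\m H\PHI^B\vec e_0=\sum_{i,j}c_{ij}\phi_i^B\phi_j^B$.

Finally, the poles $(1-p)\omega^j$ are at distance at least $2(1-p)\sin(\pi/L)\ge2/L$ from one another. So at most one of them is closer than $1/L$ to $\lambda$. For all the others, $|\phi_j|\le pL=1/8$.
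\end{proof}

\subsection{Locating the Eigenvalues}\label{sec:analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:loop}, \ref{lem:circuit}, and~\ref{lem:valid} show that the graph is tame and give its size and construction time. The dependence on the input bits follows from the remark before Lemma~\ref{lem:loop}.

\emph{Zero diagonal.} Let $|\lambda|\ge\theta$. By Lemma~\ref{lem:transfer}, $|\phi_i\phi_j|\le1/4$ whenever $i\ne j$. Only such terms appear in the sum, and $\sum c_{ij}\le1$. With~\eqref{eq:tau}, this gives
\[
|T(\lambda)|\le e^{B/4}\cdot2\cdot4^{-B}\le1 .
\]
Part 2 of Lemma~\ref{lem:loop} yields $\norm{\W^t-\PI}_\infty\le13\cdot64^B\theta^t\le2^{7B}\theta^t$, as claimed.

\emph{Nonzero diagonal.} Suppose $c_{jj}\ge\alpha/2$. We look for a solution of $\lambda=\kappa T(\lambda)$ of the form
\[
\lambda(w)=\omega^j(1-p+pe^{-w}),\qquad |w|\le1/4 .
\]
On this disk $|\lambda-\omega^j|\le2p|w|\le p/2$. So $|\lambda|\ge\theta$, and $\lambda$ is not an eigenvalue of $\m S$. We have $\phi_j=\omega^{-j}e^w$, which has modulus more than $1/8$. By Lemma~\ref{lem:transfer}, every other $\phi_i$ has modulus at most $1/8$, and
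\[
\lambda^{\tau+1}T(\lambda)=c_{jj}\,\omega^{-2jB}e^{2Bw}\,(1+E(w)),
\]
where $E$ is analytic and
\[
|E(w)|\le\frac{2\cdot4^{-B}e^{B/2}}{c_{jj}}\le4\cdot2^{-B}n^{k+4}\le\frac12 .
\]

Choose $\Lambda\in\mathbb C$ with $e^{-\Lambda}=\kappa c_{jj}\,\omega^{-j(2B+\tau+2)}$ and $|\im\Lambda|\le\pi$. Since $n^{-k-9}/4\le\kappa c_{jj}\le1$, we have $|\Lambda|=O(k\log n)$. Using principal logarithms,
\[
\frac{\kappa T(\lambda)}\lambda=\exp\big(2Bw-\Lambda+\psi(w)\big),\qquad
\psi(w)=\ln(1+E(w))-(\tau+2)\ln(1-p+pe^{-w}).
\]
The inequality $|\ln(1+z)|\le2|z|$ for $|z|\le1/2$, together with~\eqref{eq:tau}, gives
\[
|\psi(w)|\le1+4p(\tau+2)|w|\le1+B|w| .
\]

Let $\xi=(|\Lambda|+2)/B$, which is less than $1/4$ when $C_0$ is large. On the circle $|w|=\xi$,
\[
|\psi(w)-\Lambda|\le B\xi+|\Lambda|+1<2B\xi=|2Bw| .
\]
By Rouch\'e's theorem, $2Bw-\Lambda+\psi(w)$ has a zero with $|w|<\xi$. At this zero $\lambda=\kappa T(\lambda)$. Part 1 of Lemma~\ref{lem:loop} shows that $(1-\beta)\lambda$ is an eigenvalue of $\W$ other than $1$. Its distance from $\omega^j$ is at most $2p\xi+2/n=O(k\log n/(LB))$.
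\end{proof}

\subsection{The Time and Streaming Bounds}\label{sec:conseq}

We first restate Theorem~\ref{thm:main} in terms of the quantities to be approximated.

\begin{cor}[Separation]\label{cor:sep}
In the setting of Theorem~\ref{thm:main}, let $\Gamma=B/(k\log n)$ and $2^{-B}\le\epsilon\le2^{1-B}$. Then, with absolute implied constants:
\begin{enumerate}
\item if the diagonal of $\m M$ is zero, then $\gamma(\W)\ge1/(32L)$ and $\tmix(\W,\epsilon)=O(LB)$;
\item otherwise, $\gamma(\W)=O(1/(L\Gamma))$ and $\tmix(\W,\epsilon)=\Omega(LB\Gamma)$.
\end{enumerate}
If $K^2B\le L$, both statements also hold for $\Wl$.
\end{cor}

\begin{proof}
In the first case, Theorem~\ref{thm:main} and~\eqref{eq:lazy} bound the distance from $\PI$ by $2^{7B}(1-\frac1{32L})^t$ for both walks. This gives the mixing time. Letting $t\to\infty$ in~\eqref{eq:eig} gives the gap.

In the second case, let $\lambda$ be the eigenvalue near $\omega^j$. It gives the bound on $\gamma(\W)$ directly. If $K^2B\le L$, then
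\[
1-\Big|\frac{1+\lambda}2\Big|\le1-\cos\frac{\pi j}L+\frac{|\lambda-\omega^j|}2
=O\Big(\frac{K^2}{L^2}+\frac1{L\Gamma}\Big)=O\Big(\frac1{L\Gamma}\Big),
\]
which bounds $\gamma(\Wl)$. As $\Gamma\ge C_0$, the relevant gap $\gamma$ is at most $1/2$. At $t=\tmix$, \eqref{eq:eig} gives $2^{2-B}\ge(1-\gamma)^t\ge4^{-\gamma t}$, so $t\ge(B-2)/(2\gamma)$.
\end{proof}

In both applications we choose $B=\Ot(n^a)$ and let $L$ be the largest power of two that is at most $n/(C_0B\log n)$. We then take
\begin{equation}\label{eq:K}
K=L/4=\widetilde\Omega(n^{1-a})\ \text{ for }\W,\qquad
K=\big\lfloor\sqrt{L/B}\big\rfloor=\widetilde\Omega(n^{1/2-a})\ \text{ for }\Wl .
\end{equation}
For $a$ in the stated ranges and large $n$, these choices satisfy~\eqref{eq:params} provided that $B\ge C_0k\log n$.

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Let $\delta'=\min\{\delta,1-a\}$ for $\W$, and $\delta'=\min\{\delta,1/2-a\}$ for $\Wl$. By the hypothesis, we can fix $k$ such that $k$-cycles cannot be detected in time $O(m^{2-\delta'/2})$. We choose $c$ to be a sufficiently small multiple of $1/k$.

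Consider an instance with $m$ edges and no isolated vertices, and let $n=2C_0m$. As in color coding~\cite{AYZ95}, assign each vertex a random color in $\mathbb Z_k$. Let $\m A_i$ be the adjacency matrix from color $i$ to color $i+1$. A nonzero diagonal entry of $\m A_1\cdots\m A_k$ certifies a $k$-cycle. Conversely, a $k$-cycle produces such an entry with probability at least $k^{-k}$. So it suffices to test the diagonal for a constant number of colorings.

For the gap, take $B=\lceil n^a\log^2n\rceil$, so that $\Gamma/n^a\to\infty$. For the mixing time, take $B=\lceil\log(1/\epsilon)\rceil$. Then $\Gamma\ge\log_n(1/\epsilon)/k$, and $B\ge C_0k\log n$ because $\epsilon\le n^{-1/c}$. In either case, the assumed algorithm distinguishes the two cases of Corollary~\ref{cor:sep}.

Choose $L$ and $K$ as in~\eqref{eq:K}. Split the vertices of color $1$ into $O(n/K)$ groups of at most $K$ vertices. For each group, restrict the rows of $\m A_1$ and the columns of $\m A_k$ to it and apply Theorem~\ref{thm:main}, with the size of the group in place of $K$. Run the assumed algorithm $O(\log n)$ times on the resulting graph and take the majority decision. This tests the whole diagonal with high probability. The total time for $\W$ and for $\Wl$ is, respectively,
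\[
\Ot\big(n^a(n+n^{2-a-\delta})\big)\qquad\text{and}\qquad\Ot\big(n^{1/2+a}(n+n^{3/2-a-\delta})\big).
\]
Both are $\Ot(m^{2-\delta'})$, contradicting the choice of $k$.
\end{proof}

If the algorithm for $\gamma(\W)$ runs in time $n^{1+o(1)}$, the same count gives $m^{1+a+o(1)}$ for every fixed $k$. This is the consequence stated after Theorem~\ref{thm:time}.

\begin{proof}[Proof of Theorem~\ref{thm:stream}]
Take $k=2$ and $B=\lceil n^a\log^2n\rceil$, choose $L$ and $K$ as in~\eqref{eq:K}, and let $n'=\lfloor n/(2C_0)\rfloor$. Alice holds $\m A_1\in\{0,1\}^{K\times n'}$ and Bob holds $\m A_2\in\{0,1\}^{n'\times K}$. The diagonal of $\m A_1\m A_2$ is zero exactly when the supports of $\m A_1$ and $\m A_2^\top$ are disjoint. Deciding this takes $\Omega(Kn')$ bits of randomized communication, with any number of rounds~\cite{KS92,Raz92}.

Apply Theorem~\ref{thm:main} with every position listed. Each edge weight is known to at least one player. The players can therefore simulate the streaming algorithm with $O(q\ell)$ bits, and by Corollary~\ref{cor:sep} its output decides disjointness. Hence $q\ell=\Omega(Kn)$, and~\eqref{eq:K} gives both bounds.
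\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AKMPSV20} A.~Ahmadinejad, J.~Kelner, J.~Murtagh, J.~Peebles, A.~Sidford, and S.~Vadhan. High-precision estimation of random walks in small space. FOCS 2020.
\bibitem{APPSV23} A.~Ahmadinejad, J.~Peebles, E.~Pyne, A.~Sidford, and S.~Vadhan. Singular value approximation and sparsifying random walks on directed graphs. FOCS 2023. arXiv:2301.13541.
\bibitem{ALPPW26} J.~Alman, B.~Li, N.~Pant, K.~Pratt, and R.~Williams. Finding hypercliques faster than brute force. arXiv:2611.05082, 2026.
\bibitem{AYZ95} N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{J. ACM}, 1995.
\bibitem{AHRVW19} B.~Ancona, M.~Henzinger, L.~Roditty, V.~Vassilevska Williams, and N.~Wein. Algorithms and hardness for diameter in dynamic graphs. ICALP 2019. arXiv:1811.12527.
\bibitem{BD74} M.~Bellanger and J.~Daguet. TDM-FDM transmultiplexer: digital polyphase and FFT. \emph{IEEE Trans. Commun.}, 1974.
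\bibitem{BBM11} N.~Bhatnagar, A.~Bogdanov, and E.~Mossel. The computational complexity of estimating MCMC convergence time. RANDOM 2011.
\bibitem{BL06} Y.~Bilu and N.~Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica}, 2006.
\bibitem{Bre76} R.~P. Brent. Fast multiple-precision evaluation of elementary functions. \emph{J. ACM}, 1976.
\bibitem{CKKPPRS18} M.~B. Cohen, J.~Kelner, R.~Kyng, J.~Peebles, R.~Peng, A.~B. Rao, and A.~Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. FOCS 2018.
\bibitem{CKPPRSV17} M.~B. Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~B. Rao, A.~Sidford, and A.~Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. STOC 2017. arXiv:1611.00755.
\bibitem{CKPPSV16} M.~B. Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~Sidford, and A.~Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. FOCS 2016.
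\bibitem{Fis26} N.~Fischer. The hyperclique hypothesis is false. arXiv:2611.03880, 2026.
\bibitem{HK03} T.~Haveliwala and S.~Kamvar. The second eigenvalue of the Google matrix. Technical report, Stanford University, 2003.
\bibitem{JSSTZ25} A.~Jambulapati, S.~Sachdeva, A.~Sidford, K.~Tian, and Y.~Zhao. Eulerian graph sparsification by effective resistance decomposition. SODA 2025.
\bibitem{Jer13} D.~Jerison. General mixing time bounds for finite Markov chains via the absolute spectral gap. Preprint, 2013.
\bibitem{KS92} B.~Kalyanasundaram and G.~Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM J. Discrete Math.}, 1992.
\bibitem{KNR99} I.~Kremer, N.~Nisan, and D.~Ron. On randomized one-round communication complexity. \emph{Comput. Complexity}, 1999.
\bibitem{KZ17} R.~Kyng and P.~Zhang. Hardness results for structured linear systems. FOCS 2017.
\bibitem{LP17} D.~Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}, second edition. AMS, 2017.
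\bibitem{LVW18} A.~Lincoln, V.~Vassilevska Williams, and R.~Williams. Tight hardness for shortest cycles and paths in sparse graphs. SODA 2018.
\bibitem{MS20} J.~C. Mehta and L.~J. Schulman. Edge expansion and spectral gap of nonnegative matrices. SODA 2020. arXiv:1909.12497.
\bibitem{MNSUW18} C.~Musco, P.~Netrapalli, A.~Sidford, S.~Ubaru, and D.~P. Woodruff. Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. ITCS 2018.
\bibitem{PSZZ26} R.~Peng, S.~Sachdeva, P.~Zhang, and Y.~Zhao. Nested effective resistance partitions and Eulerian sparsification. arXiv:2612.03239, 2026.
\bibitem{PS22} R.~Peng and Z.~Song. Sparsified block elimination for directed Laplacians. STOC 2022.
\bibitem{PSh20} A.~Potechin and J.~Shallit. Lengths of words accepted by nondeterministic finite automata. \emph{Inform. Process. Lett.}, 2020.
\bibitem{Raz92} A.~A. Razborov. On the distributional complexity of disjointness. \emph{Theoret. Comput. Sci.}, 1992.
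\bibitem{ST14} D.~A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 2014.
\bibitem{SRW15} O.~Szehr, D.~Reeb, and M.~M. Wolf. Spectral convergence bounds for classical and quantum Markov processes. \emph{Comm. Math. Phys.}, 2015.
\bibitem{Yos26} Y.~Yoshida. Beyond cut balance: spectral sparsification of the nonlinear directed Laplacian. arXiv:2609.08177, 2026.
\end{thebibliography}

\appendix

\section{Upper Bounds}\label{app:upper}

Here we prove Proposition~\ref{prop:upper} from two known sparsification theorems. We state only the parts that we need.

\begin{theorem}[\cite{APPSV23}, Theorem 1.11 and Section 4.6, weakened]\label{thm:sv}
Given an Eulerian graph with $m$ edges and polynomially bounded integer weights, an integer $t\le n^{O(1)}$, and $\eta\in[n^{-O(1)},1)$, one can compute in time $\Ot(m+n\eta^{-2})$ a matrix $\widetilde\W_t$ with $\Ot(n\eta^{-2})$ nonzero entries such that $\|\widetilde\W_t-\W^t\|_\pi\le\eta$ with high probability.
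\end{theorem}

\begin{theorem}[\cite{CKPPRSV17}, Theorem 3.16 and Lemma 3.5]\label{thm:ckp}
Given an Eulerian graph $G$ with Laplacian $\mathcal L$ and $\eta\in(0,1)$, one can compute with high probability an Eulerian graph with the same degrees and $\Ot(n\eta^{-2})$ edges whose Laplacian $\widetilde{\mathcal L}$ satisfies
\begin{equation}\label{eq:approx}
|\vec x^\top(\widetilde{\mathcal L}-\mathcal L)\vec y|\le\eta\norm{\vec x}_{\m U}\norm{\vec y}_{\m U}
\quad\text{for all }\vec x,\vec y,\qquad\text{where }\m U=(\mathcal L+\mathcal L^\top)/2 .
\end{equation}
\end{theorem}

Loops do not affect $\mathcal L$, and we keep them unchanged when applying Theorem~\ref{thm:ckp}.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The lazy walk on a tame graph is the ordinary walk on a tame graph with extra loops, so we may write $\W$ for either walk. Fix $\eta\in[1/n,1/4]$. Suppose that for $t=1,2,4,\dots$ we have matrices with $\|\widetilde\W_t-\W^t\|_\pi\le\eta/8$. The power method for singular values gives a $2$-approximation of $\|\widetilde\W_t-\PI\|_\pi$ with polylogarithmically many matrix-vector products. Stop at the first $t$ for which this estimate is at most $\eta/2$. Then $t\le n^{O(1)}$ by tameness, and
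\begin{equation}\label{eq:stop}
\norm{\W^t-\PI}_\pi\le\eta,\qquad\|\W^{\lfloor t/2\rfloor}-\PI\|_\pi\ge\eta/8 .
\end{equation}

\emph{The gap.} By~\eqref{eq:eig} and the first inequality, $\gamma\ge1-\eta^{1/t}\ge\frac12\min\{1,\ln(1/\eta)/t\}$. In particular $\log(1/\gamma)=O(\log n)$. The second inequality and Lemma~\ref{lem:blaschke}, applied to $\W-\PI$, then give $\gamma\le\min\{1,O(n/t)\}$. So $t$ determines $\gamma$ within a factor of $O(n/\log(1/\eta))$.

\emph{The mixing time.} Let $\epsilon\le\eta$. We use the standard inequalities
\[
\tfrac12\norm{\W^l-\PI}_\pi^2\le\norm{\W^l-\PI}_\infty\le\pi_{\min}^{-1/2}\norm{\W^l-\PI}_\pi .
\]
The first is the Schur test, and the second compares the two vector norms. For $l=12\,\tmix(\W,\epsilon)$ the middle term is at most $(2\epsilon)^{12}\le\eta^2/256$, so $\norm{\W^l-\PI}_\pi<\eta/8$. Together with~\eqref{eq:stop} and submultiplicativity, this gives
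\[
\frac t{24}\le\tmix(\W,\epsilon)\le t\cdot O\Big(\frac{\log(n/\epsilon)}{\log(1/\eta)}\Big).
\]

Parts 1 and 2 now follow by taking $\widetilde\W_t$ from Theorem~\ref{thm:sv} with accuracy $\eta/8$. We use $\eta=1/4$ for Part 1 and $\eta=\min\{1/4,n^{-\delta/2}\}$ for Part 2.

For Part 3, use the latter $\eta$, and let $\widetilde G$ be given by Theorem~\ref{thm:ckp} with accuracy $\eta/16$. Adding an Eulerian graph $G'$ to both $G$ and $\widetilde G$ leaves $\widetilde{\mathcal L}-\mathcal L$ unchanged and adds a positive semidefinite matrix to $\m U$. So~\eqref{eq:approx} still holds. By Lemma~\ref{lem:powers}, we may take $\widetilde\W_t$ to be the $t$th power of the lazy walk on $\widetilde G+G'$.
\end{proof}

\section{Linear Algebra Facts}\label{app:facts}

Both facts below are known in closely related forms, the first from~\cite{SRW15} and the second from~\cite{AKMPSV20,APPSV23}. We include the short proofs.

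\begin{lemma}\label{lem:blaschke}
Let $\m X$ be an operator of norm at most $1$ on an $n$-dimensional Hilbert space, with spectral radius at most $1-\gamma<1$. Then $\norm{\m X^t}\le(4/\gamma)\,3^n(1-\gamma/2)^t$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $b(z)=\prod_i(z-\lambda_i)/(1-\overline{\lambda_i}z)$, where the $\lambda_i$ are the eigenvalues of $\m X$ with multiplicity. Then $b(\m X)=0$ by the Cayley--Hamilton theorem. Fix $z$ with $|z|=1-\gamma/2$. Each factor of $b(z)$ has modulus at least $(|z|-|\lambda_i|)/(1-|z||\lambda_i|)\ge1/3$.

The function $f(w)=(b(z)-b(w))/(z-w)$ is analytic on the closed unit disk and has modulus at most $4/\gamma$ on its boundary. Von Neumann's inequality gives $\norm{f(\m X)}\le4/\gamma$. Since $f(\m X)(z\I-\m X)=b(z)\I$, we get $\norm{(z\I-\m X)^{-1}}\le(4/\gamma)3^n$. Cauchy's formula on the circle $|z|=1-\gamma/2$ gives the claim.
\end{proof}

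\begin{lemma}\label{lem:powers}
Suppose two Eulerian graphs with the same positive degrees satisfy~\eqref{eq:approx} with $\eta\le1/2$. Then the $t$th powers of their lazy walks differ by at most $2\eta$ in $\norm{\cdot}_\pi$, for every $t$.
\end{lemma}

\begin{proof}
Conjugating by $\m D^{1/2}$ turns the $\pi$-norm into the Euclidean operator norm. The lazy walks become $\m P=(\I+\m X)/2$ and $\widetilde{\m P}=(\I+\widetilde{\m X})/2$, where $\m X$ and $\widetilde{\m X}$ have norm at most $1$. Let $\m V=\I-(\m X+\m X^\top)/2=\m D^{-1/2}\m U\m D^{-1/2}$. By~\eqref{eq:approx}, $|\vec x^\top(\m P-\widetilde{\m P})\vec y|\le\frac\eta2\norm{\vec x}_{\m V}\norm{\vec y}_{\m V}$. Expanding squares gives
\[
\norm{\vec x}^2-\|\m P^\top\vec x\|^2\ge\tfrac12\norm{\vec x}_{\m V}^2,\qquad
\norm{\vec y}^2-\|\widetilde{\m P}\vec y\|^2\ge\tfrac12\vec y^\top(\I-\widetilde{\m X})\vec y\ge\tfrac14\norm{\vec y}_{\m V}^2 .
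\]
For unit vectors these inequalities telescope to $\sum_{i\ge0}\|(\m P^\top)^i\vec x\|_{\m V}^2\le2$ and $\sum_{i\ge0}\|\widetilde{\m P}^i\vec y\|_{\m V}^2\le4$. Now write $\m P^t-\widetilde{\m P}^t=\sum_{i<t}\m P^i(\m P-\widetilde{\m P})\widetilde{\m P}^{t-1-i}$. The Cauchy--Schwarz inequality gives $|\vec x^\top(\m P^t-\widetilde{\m P}^t)\vec y|\le\frac\eta2\sqrt8\le2\eta$.
\end{proof}

\end{document}
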